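# The Cost of Learning from Observed Play: A Speed Limit for Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinite population repeatedly faces a decision tree with unknown payoffs and chance probabilities. Each individual remembers only her strategy and last outcome, and sees the play and payoff of one other individual per round. A fraction $\varepsilon$ starts with a best strategy. We study the worst-case loss, summed over all rounds, of rules that imitate play-wise and are *local*, in that switching ignores plans at decisions on neither play. In every tree with $L$ successive stages of decisions separated by chance moves, the optimal loss is of order $\varepsilon^{1-L}\log^L(1/\varepsilon)$ as $\varepsilon\to0$. For $L\le2$, which includes the Centipede Bandit, locality is not needed. The rule attaining this order is tuned to $\varepsilon$ and reaches efficient play from all such initial states. For each fixed $\varepsilon<1/2$, every local play-wise imitating rule has a worst-case loss at least exponential in $L$. If strategies were observed, a loss of $\log_2(1/\varepsilon)$ would suffice.

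*Keywords*: Centipede Bandit, play-wise imitation, regret, lower bound, separation of time scales.

*JEL classification*: C72, C73, D83

## 1 Introduction

A good plan can be hard to pass on. Those who watch its owner see only the parts that circumstances call for. They may copy the first step, combine it with their own poor later steps, and conclude that the first step was a mistake.

Cressman and Schlag (1998) study this problem in *Multi-Decision Tasks*, which are decision trees with chance moves (see also Cressman, 2003). They extend the proportional imitation rules that Schlag (1998) selected for a single decision. The resulting rules are *play-wise imitating*: observed actions are pasted into one's own strategy. When decisions are unrelated, their rules lead to a best strategy. In the *Centipede Bandit*, where a chance move separates two successive decisions, they prove that no rule is strictly improving. Their simulations show that their preferred rule can lock the population into inefficient play.

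We ask how much better another rule could do. Suppose that at least a fraction $\varepsilon$ of the population starts with some best strategy. We judge a rule by the shortfall of average payoff from the optimum, summed over all rounds, in the worst task on a given tree. A finite sum implies efficient play in the long run.

We keep the information and memory assumptions of Cressman and Schlag. We also keep play-wise imitation, which they derive from weak requirements on payoffs (their Theorems 4 and 7(ii)). We do not require consistency with simpler tasks, any symmetry between actions, or any particular dependence on payoffs. For deep trees we do require *locality*: an individual's switching is not affected by her plans at decisions that neither she nor the sampled individual faced. Their preferred rule is local.

The answer depends on the *depth* $L$ of the tree, the largest number of stages of decisions on one path, with chance moves between the stages. Inefficiency can be avoided by imitating early decisions much more slowly than late ones (Section 3). The resulting loss is of order

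$$\frac{\log^L(1/\varepsilon)}{\varepsilon^{L-1}} .$$

Our main result (Section 4) is that, in every tree, no local play-wise imitating rule improves on this order. For $L\le 2$, no play-wise imitating rule does. The cost is not confined to rare innovations. Even if 49 percent of the population starts with a best strategy, every local play-wise imitating rule has a worst-case loss that grows at least exponentially with $L$.

Three effects produce the lower bound. First, when later decisions are seldom reached, pasting at earlier ones takes the best strategy apart, and its frequency falls from $\varepsilon$ to about $\varepsilon^L$. Second, a rule cannot offset this by a built-in drift, because any drift among equally good strategies is fatal in some nearby task. Third, each action of the best strategy must survive while the actions after it are being learned. This caps the rate of imitation at each stage by a small multiple of the rate at the next.

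Section 2 gives the model, and Section 5 discusses related work. The Appendix contains an averaging argument and the proof for rules that are not local.

## 2 Multi-Decision Tasks and Cumulative Loss

Fix a finite tree with at least one decision. Each inner node is a decision or a chance node and has at least two successors. A *task* assigns probabilities, possibly zero, to the moves of nature, and a finitely supported payoff distribution on $[0,1]$ to each endnode. A *play* is a path from the root to an endnode. A *strategy* $s$ specifies an action at every decision, and a *state* $p$ is a distribution over strategies. Let $\pi(p)$ be the average expected payoff and $\pi^*$ the expected payoff of a best strategy.

In each round, an individual with strategy $s$ realizes a play $\omega$ and a payoff $y$. She observes the play $\omega'$ and payoff $y'$ of an independently drawn individual. A *behavioral rule* $F$ maps $(s,\omega,y,\omega',y')$ to a distribution over her next strategy. It may depend on the tree but not on the task. Everyone uses $F$, so an initial state $p^0$ determines a sequence of states $(p^t)$.

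**Definition 1** *A rule is* play-wise imitating *if it changes actions only at decisions on $\omega'$, and only to the actions taken on $\omega'$. Such a rule is* local *if, given $(\omega,y,\omega',y')$, the distribution of the set of changed decisions depends on $s$ only through its actions at the decisions on $\omega'$.*

**Definition 2** *A* stage *is a maximal connected set of decision nodes. Its* level *is the number of stages on the path from the root to it, itself included. The* depth *$L$ is the largest level.*

Multi-Armed and Parallel Bandits have depth 1, and the Centipede Bandit has depth 2. At each stage, reached or not, a strategy determines a path from the first node of the stage to an exit. We call this path its *choice* there. Let $b$ be an upper bound both on the number of stages of level 1 and on the number of stages that can come next after any one choice.

For $0<\varepsilon<1$, the *worst-case loss* of $F$ is

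$$G(F,\varepsilon)=\sup\ \sum_{t=0}^{\infty}\big(\pi^*-\pi(p^t)\big).$$

The supremum is over all tasks on the tree and all $p^0$ such that $p^0(s^*)\ge\varepsilon$ for some best strategy $s^*$. Throughout, $\ell=\log(1/\varepsilon)$.

**Remark 1** *Requiring $p^0$ to be interior does not change $G$. The partial sums are continuous in $p^0$, and interior states are dense among those with $p^0(s^*)\ge\varepsilon$.*

**Remark 2** *Suppose strategies were observed. Adopting the sampled strategy with probability $y'$ is the Proportional Observation Rule of Schlag (1999). It multiplies $p^t(s^*)$ by $1+\pi^*-\pi(p^t)$ in each round. Since $\log_2(1+u)\ge u$ on $[0,1]$, its loss is at most $\log_2(1/\varepsilon)$ in every tree.*

## 3 A Rule that Learns in Every Task

Let $\lambda=\log(2/\varepsilon)$ and

$$\sigma_j=\frac14\left(\frac{\varepsilon}{64\,b\lambda}\right)^{L-j},\qquad j=1,\dots,L .$$

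Then $\sum_{j<L}\sigma_j\le\varepsilon/2$ and $\sum_j\sigma_j\le1$.

**Definition 3** *The* Staggered Observation Rule *selects at most one level, taking level $j$ with probability $\sigma_jy'$. It pastes the sampled actions in the stage of that level on the sampled play, if there is such a stage.*

This rule is play-wise imitating and local. It makes no use of own play or own payoff.

**Theorem 1** *For every tree and every $0<\varepsilon<1$, the Staggered Observation Rule satisfies*

$$G(F,\varepsilon)\le16\,b\lambda\left(\frac{64\,b\lambda}{\varepsilon}\right)^{L-1}.$$

*In particular, $\pi(p^t)\to\pi^*$ in every task whenever some best strategy has initial frequency at least $\varepsilon$.*

Choices at different stages may be correlated in the population, so it is not enough to follow their frequencies. The proof follows lower bounds on conditional frequencies instead.

**Proof.** Fix a best strategy $s^*$ with $p^0(s^*)\ge\varepsilon$. Let $\mathcal S$ be the set of stages that $s^*$ reaches with positive probability, and $\mathcal S^-$ those among them with level below $L$. For $S\subseteq\mathcal S$, let $P_t(S)$ be the fraction of individuals who make the choice of $s^*$ at every stage in $S$.

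Let $m_h$ be the probability that an individual pastes at stage $h$ in round $t$, and $m_h^*$ the probability that she pastes the choice of $s^*$ there. Neither depends on her strategy, and she pastes at no more than one stage. Hence

$$P_{t+1}(S)=\Big(1-\sum_{g\in S}m_g\Big)P_t(S)+\sum_{g\in S}m_g^*\,P_t(S\setminus\{g\}).\tag{1}$$

For $h\in\mathcal S$, let $A_h$ be the set of stages before $h$, let $R_h=P_t(A_h)$, and let $q_h$ be the product of the chance probabilities on the path to $h$. Let $V_h$ be the expected payoff of plays in round $t$ that reach $h$, and $Q_h$ that of plays that also make the choice of $s^*$ there. Let $V_h^*$ be the continuation payoff of $s^*$ at $h$. It is maximal, so $e_h=q_h(V_h^*-V_h)\ge0$. Conditioning on the chance moves that follow the choice of $s^*$ gives

$$f_h:=q_h(V_h^*-Q_h)=\sum_g e_g ,$$

where $g$ runs over the stages in $\mathcal S$ that come next after $h$. Likewise, $\pi^*-\pi(p^t)$ is the sum of $e_h$ over the stages in $\mathcal S$ of level 1.

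For $h$ of level $j$, define

$$z_h(0)=\varepsilon,\qquad z_h(t+1)=z_h(t)\Big[1+\sigma_jR_h\big(\tfrac12e_h-2f_h\big)\Big].$$

We show by induction on time that

$$P_t(S\cup\{h\})\ge z_h(t)P_t(S)\quad\text{and}\quad z_h(t)\ge\varepsilon/2\tag{2}$$

for all $h\in\mathcal S$ and $S\subseteq\mathcal S^-\setminus\{h\}$. This also ensures that $V_h$ and $Q_h$ are defined. The claim holds at $t=0$. Suppose it holds for all $t<T$.

For $t<T$ and $S\subseteq\mathcal S^-$, we have $P_t(S\setminus\{g\})\le(2/\varepsilon)P_t(S)$ and $\sum_{g\in S}m_g\le\varepsilon/2$. So (1) gives

$$\tfrac12P_t(S)\le P_{t+1}(S)\le2P_t(S).$$

Applying (1) to $S\cup\{h\}$ and using (2) term by term gives

$$P_{t+1}(S\cup\{h\})\ge z_hP_{t+1}(S)+(m_h^*-z_hm_h)P_t(S).$$

Now $m_h=\sigma_jq_hR_hV_h$ and $m_h^*=\sigma_jq_hP_t(A_h\cup\{h\})Q_h\ge\sigma_jq_hz_hR_hQ_h$. Therefore

$$m_h^*-z_hm_h\ge\sigma_jz_hR_h(e_h-f_h).$$

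The last three displays yield the first inequality in (2) at time $T$. Taking $S=\emptyset$ shows that $z_h(T)\le1$.

Put $E_h=\sum_{t<T}R_he_h$. If $g$ comes next after $h$, then $R_g\ge(\varepsilon/2)R_h$ for $t<T$. Also, $\log(1+u-v)\ge u/2-2v$ for $u\in[0,1]$ and $v\in[0,\frac12]$. Hence

$$0\ge\log z_h(T)\ge\log\varepsilon+\frac{\sigma_j}{4}E_h-\frac{8\sigma_j}{\varepsilon}\sum_gE_g .\tag{3}$$

We deduce $E_h\le4\lambda/\sigma_j$ by backward induction on the level. If this bound holds for the stages $g$ that come next after $h$, the term subtracted in (3) is at most $32b\lambda\sigma_j/(\varepsilon\sigma_{j+1})=\frac12$. If there are no such stages, it is zero. In either case (3) gives $\sigma_jE_h/4\le\ell+\frac12\le\lambda$ and $z_h(T)\ge\varepsilon e^{-1/2}\ge\varepsilon/2$.

This completes both inductions. The loss before any round $T$ is at most $4b\lambda/\sigma_1$, which is the stated bound. ■

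## 4 A Speed Limit for Sequential Decisions

The rates $\sigma_j$ fall by a factor of order $\varepsilon/\ell$ with each step toward the root. We now show that this caution is necessary.

**Theorem 2** *Let $F$ be a local play-wise imitating rule on a tree of depth $L$.*

*(i) For every $\varepsilon<1/2$,*

$$G(F,\varepsilon)\ge\frac{\log(1/\varepsilon)}{44\,L\,\varepsilon^{L-1}} .$$

*(ii) There are $c_L,\varepsilon_L>0$, depending only on $L$, such that for every $\varepsilon\le\varepsilon_L$,*

$$G(F,\varepsilon)\ge c_L\,\frac{\log^L(1/\varepsilon)}{\varepsilon^{L-1}} .$$

Sections 4.1 to 4.4 contain the proof. There we fix $\varepsilon<1/2$ and a local play-wise imitating rule with $G=G(F,\varepsilon)<\infty$.

### 4.1 An Embedded Centipede

Take a play through $L$ stages. Select a decision $h_j$ on it in the $j$th stage and, for $j<L$, a chance node on it between $h_j$ and $h_{j+1}$. At $h_j$, call the action on the play 1 and call one other action 0. At the $j$th selected chance node, nature follows the play with probability $\delta_j$ and otherwise moves to one fixed other successor. At every remaining node fix a successor, taking the one on the play if the node lies on it. Nature and all individuals use these fixed successors.

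The strategies in use then form the set $\{0,1\}^L$, which is invariant under play-wise imitation. There are two possible plays *of level* $j$. The play $D_j$ takes action 0 at $h_j$. The play $N_j$ takes action 1 at $h_j$ and reaches no later selected decision. Each such play $\omega$ pays 1 with probability $\mu_\omega$ and 0 otherwise. All other endnodes pay 0, so a strategy that is best in $\{0,1\}^L$ is best in the whole tree.

For $m<L$, we *truncate at* $m$ by setting $\delta_m=0$ and $s_j=0$ for $j>m$. Let $x_j$ denote the frequency of $s_j=1$.

Truncation at 1 gives a two-armed bandit, where we can argue as in Schlag (1998). The dynamic is $x_1'=x_1+x_1(1-x_1)\,g(\mu_{N_1},\mu_{D_1})$, with $g$ affine in each argument. The loss from $x_1=\frac12$ is finite, so $g$ has the sign of $\mu_{N_1}-\mu_{D_1}$ off the diagonal. Hence $g$ vanishes on the diagonal, and

$$x_1'=x_1+k\,x_1(1-x_1)(\mu_{N_1}-\mu_{D_1})\qquad\text{for some }0<k\le1.\tag{4}$$

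Now take $\mu_{N_1}=1$, $\mu_{D_1}=0$ and start at $x_1=\varepsilon$. In each round the loss is $1-x_1$, while $\log x_1$ rises by at most $k(1-x_1)$. As $x_1\to1$,

$$G\ge\ell/k.\tag{5}$$

Neither (4) nor (5) uses locality. They settle the case $L=1$. For $L\ge2$ it remains to show that $k$ is small.

### 4.2 The Slow Dynamic

Truncate at $m$, and put $\rho_j=\delta_1\cdots\delta_{j-1}$ with $\rho_1=1$. Define

$$r_{N_j}(x)=x_1\cdots x_j,\qquad r_{D_j}(x)=x_1\cdots x_{j-1}(1-x_j).$$

Strategy $s$ generates the play $\omega$ with probability $\sum_{j\le m}\rho_j\nu_j(s,\omega)$, where

$$\nu_j(s,\omega)=\begin{cases}r_\omega(s)&\text{if }\omega\in\{D_j,N_j\},\\-r_\omega(s)&\text{if }j\ge2\text{ and }\omega=N_{j-1},\\0&\text{otherwise.}\end{cases}$$

Let $\Delta(s,\omega,\omega',\mu)$ be the expected change in the vector $s$, given own play $\omega$ and sampled play $\omega'$. Then

$$x^{t+1}-x^t=\sum_{i,j\le m}\rho_i\rho_jB_{ij}(p^t,\mu),\tag{6}$$

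$$B_{ij}(p,\mu)=\sum_{s,s',\omega,\omega'}p(s)\,p(s')\,\nu_i(s,\omega)\,\nu_j(s',\omega')\,\Delta(s,\omega,\omega',\mu).$$

Put $B_1=B_{11}$, and $B_j=B_{1j}+B_{j1}$ for $j\ge2$. By locality, $B_j$ depends on $p$ only through the distribution of $(s_1,\dots,s_j)$, and it is the same for all $m\ge j$.

Let $p_x$ be the state with independent coordinates and frequencies $x$. Write $\mathbf{\frac12}$ for the vector of means that all equal $\frac12$. For $\omega$ of level $j$, define

$$H_j(x)=B_j(p_x,\mathbf{\tfrac12}),\qquad K_\omega(x)=\frac{\partial B_j}{\partial\mu_\omega}(p_x,\mathbf{\tfrac12}).$$

Thus $H_j$ is the drift when all plays are equally good, and $K_\omega$ is the response to a higher payoff at $\omega$. Let $\|\cdot\|$ denote the maximum absolute value over all components and all points of the unit cube. We use two properties.

**(P1)** $H_j$ and $K_\omega$ are polynomials in $x_1,\dots,x_j$ of degree at most two in each variable. Their $i$th components vanish if $i>j$ or $x_i\in\{0,1\}$. Moreover, $H_j=0$ wherever $x_1\cdots x_{j-1}=0$.

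**(P2)** $K_\omega=r_\omega J_\omega$, where $J_\omega$ is affine in each variable and $\|J_\omega\|\le2$.

Property (P1) follows from the formula for $B_{ij}$ and play-wise imitation. For (P2), note that $\mu_\omega$ enters only when exactly one of the two individuals has play $\omega$, since identical plays cause no switch. That individual's first $j$ actions are determined and contribute the factor $r_\omega$. The other individual has the play of level 1 given by her first action. Averaging over her strategy gives a function that is affine in each variable and bounded by 1. The two possible roles give the bound 2.

By (4),

$$H_1=0,\qquad K_{N_1}=-K_{D_1}=\big(kx_1(1-x_1),0,\dots,0\big).\tag{7}$$

Given weights $\theta_\omega$ on the plays of level at most $m$, put

$$X^\theta=\sum_\omega\theta_\omega K_\omega,\qquad u^\theta=\sum_\omega\theta_\omega r_\omega,\qquad u^*=\max_{[0,1]^m}u^\theta .$$

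Call $x\in[0,1]^m$ *admissible* if some vertex $s^*$ maximizing $u^\theta$ satisfies $|x_i-s_i^*|\le1-\varepsilon$ for all $i$. Write $\mathbf 1_\omega$ for the weights equal to 1 at $\omega$ and 0 elsewhere.

**Lemma 1** *Let $2\le m\le L$. Suppose that $H_1=\dots=H_{m-1}=0$ and that all $|\theta_\omega|\le\frac12$. Then every solution of*

$$\dot x=H_m(x)+X^\theta(x)\tag{8}$$

*that starts at an admissible point satisfies $\int_0^\infty\big(u^*-u^\theta(x(t))\big)\,dt\le G$.*

The proof is in the Appendix. Admissibility asks only that each *action* of $s^*$ have frequency at least $\varepsilon$. Under $p_x$, the strategy $s^*$ itself may have frequency $\varepsilon^m$. This is where the breaking up of the best strategy enters.

**Lemma 2** *In the setting of Lemma 1, let $u^*>0$. Suppose that on a face $\Phi$ of the cube, possibly the cube itself, the right side of (8) equals $RZ$. Here $R\ge0$ is a polynomial with $u^\theta\le R$ on $\Phi$, and $Z$ is a polynomial vector field parallel to $\Phi$. Then the solution of $\dot x=Z(x)$ from an admissible point of $\Phi$ never leaves $\Phi$.*

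**Proof.** By (P1), the solution of (8) stays in $\Phi$. At time $t$ it equals the solution of $\dot x=Z(x)$ at time $\int_0^tR$. If the latter left $\Phi$, then $\int_0^\infty R$ would be finite. Since $u^*-u^\theta\ge u^*-R$, this contradicts Lemma 1. ■

### 4.3 Equally Good Strategies

Cressman and Schlag restrict their final selection to *uncorrelated* rules, which leave states with independent actions at rest when all strategies are equally good. For the slow dynamic, a finite loss forces a property of this kind.

**Lemma 3** *$H_m=0$ for every $m\le L$.*

**Proof.** The case $m=1$ is (7). Suppose that $H_1=\dots=H_{m-1}=0$ but $H_m\ne0$. Take a face $\Phi$ of $[0,1]^m$ of least dimension on which $H_m$ is not identically zero, and let $I$ be its set of free coordinates. By (P1), $I$ is nonempty and no coordinate below $m$ is fixed at 0.

The field $H_m$ vanishes on the boundary of $\Phi$ and has degree at most two in each variable. Hence

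$$H_m(x)=v\prod_{l\in I}x_l(1-x_l)\quad\text{on }\Phi,$$

for a constant vector $v\ne0$ parallel to $\Phi$.

Choose $x^0\in\Phi$, with free coordinates in $(\varepsilon,1-\varepsilon)$, such that the ray from $x^0$ in direction $v$ leaves $\Phi$ at a point $\bar x$ in the relative interior of a facet. Almost every choice will do. Let $\omega=D_i$ if this facet is $\{x_i=1\}$, and $\omega=N_i$ if it is $\{x_i=0\}$.

Take $\theta=\eta\mathbf 1_\omega$ with $\eta>0$ small. Then $u^\theta=\eta r_\omega$ attains its maximum $\eta$ at a vertex of $\Phi$, so $x^0$ is admissible. On $\Phi$, the right side of (8) equals

$$r_\omega(x)\big[g(x)\,v+\eta J_\omega(x)\big],\qquad g=\frac{\prod_{l\in I}x_l(1-x_l)}{r_\omega}.$$

The function $g$ is a polynomial on $\Phi$ and is positive on the closed segment from $x^0$ to $\bar x$. For $\eta=0$, the field in brackets therefore carries $x^0$ out of $\Phi$ in finite time. By continuous dependence, it also does so for small $\eta>0$. This contradicts Lemma 2. ■

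From now on (8) reads $\dot x=X^\theta(x)$. Multiplying $\theta$ by a positive constant multiplies both the speed and the integrand in Lemma 1 by that constant. So Lemmas 1 and 2 hold for all $\theta$.

### 4.4 Comparing Rates at Successive Decisions

**Proof of Theorem 2 (i).** Take $m=L\ge2$ and $\theta=\mathbf 1_{N_L}+\frac12\mathbf 1_{D_1}$. Then $u^*=1$, and the starting point $(\varepsilon,\dots,\varepsilon)$ is admissible. Put $w=e\,\varepsilon^{L-1}$ and suppose that $k>16Lw$.

As long as $x_1\le\frac12$ and $x_l\le\varepsilon(1+1/L)$ for all $l\ge2$, we have $x_2\cdots x_L\le w$. Then (P2) and (7) give

$$\dot x_1\le x_1\Big(2w-\frac k4\Big)\le-\frac k8x_1,\qquad\dot x_l\le2wx_1\quad(l\ge2).$$

Each $x_l$ with $l\ge2$ thus gains at most $16w\varepsilon/k<\varepsilon/L$, so these bounds hold forever. Hence $x_1\to0$ and $u^\theta\to\frac12$, contradicting Lemma 1. We conclude that

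$$k\le16eL\varepsilon^{L-1}\le44L\varepsilon^{L-1},\tag{9}$$

and (5) gives the result. ■

For the exact power of the logarithm we compare adjacent levels. Write $J_j=J_{N_j}$ and $k_j=\|J_j\|$, so that $k_1=k$ and $k_L\le2$.

**Lemma 4** *There are $C_L,\varepsilon_L>0$, depending only on $L$, such that $k_{j-1}\le C_L(\varepsilon/\ell)\,k_j$ for $2\le j\le L$ whenever $\varepsilon\le\varepsilon_L$.*

**Proof.** Work in $[0,1]^j$ with the maximum distance. Consider nonzero polynomials $\varphi=(1-x_i)\psi$, where $\psi$ does not involve $x_i$ and has degree at most two in each variable. Such a $\psi$ is determined by its values on the grid with coordinates in $\{\frac14,\frac12,\frac34\}$. By equivalence of norms, its largest absolute grid value is at least a constant times $\|\varphi\|$, and the gradient of $\varphi$ is at most a constant times $\|\varphi\|$. So there is $\beta=\beta(L)\in(0,\frac18]$ with the following property.

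$(*)$ There is a point $a$, with $a_i=0$ and all other coordinates on the grid, such that $\varphi$ has constant sign and $|\varphi|\ge\beta\|\varphi\|$ at all points of the cube within distance $\beta$ of $a$.

By (P1) and (P2), the $i$th components of $J_j$ and $J_{j-1}$ are of this form unless they vanish. Let $a^\varepsilon$ be $a$ with its $i$th coordinate replaced by $\varepsilon$. Assume that $\varepsilon<\beta^2/8$.

Put

$$R=x_1\cdots x_{j-1},\qquad Z=2x_jJ_j-J_{j-1},\qquad M=2k_j+k_{j-1}\ge\|Z\|.$$

For $\theta=\pm(2\cdot\mathbf 1_{N_j}-\mathbf 1_{N_{j-1}})$ we have $X^\theta=\pm RZ$ and $u^\theta=\pm R(2x_j-1)$. The maximizers are $(1,\dots,1,1)$ and $(1,\dots,1,0)$, respectively. So Lemma 2 applies to both $Z$ and $-Z$.

*Step 1: $\|Z_i\|\le2\varepsilon M/\beta^2$ for every $i<j$.* Suppose not, and apply $(*)$ to $Z_i$. The point $a^\varepsilon$ is admissible for both signs of $\theta$. Choose the sign that makes $x_i$ decrease. Then $x_i$ crosses zero within time $\varepsilon/(\beta\|Z_i\|)$, because during that time the solution moves by at most $\varepsilon M/(\beta\|Z_i\|)<\beta/2$. This contradicts Lemma 2.

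*Step 2: the sign of $J_{j-1}$.* We may assume that $k_{j-1}>0$. Take $i<j$ such that the $i$th component $\varphi$ of $J_{j-1}$ has norm $k_{j-1}$, and apply $(*)$ to it. Suppose that $\varphi<0$ near $a$. For $\theta=\mathbf 1_{N_{j-1}}$ we have $X^\theta=RJ_{j-1}$ and $u^\theta=R$. The solution of $\dot x=J_{j-1}(x)$ from the admissible point $a^\varepsilon$ crosses $x_i=0$ within time $\varepsilon/(\beta k_{j-1})$, having moved by at most $\varepsilon/\beta<\beta/2$. This contradicts Lemma 2. Hence $\varphi\ge\beta k_{j-1}$ near $a$. This holds for all values of $x_j$, on which $\varphi$ does not depend.

*Step 3: a rare action at $h_j$.* Suppose that $k_{j-1}>4\varepsilon M/(\beta\ell)$. Solve $\dot x=Z(x)$ from the point $a^\varepsilon$ of Step 2, with its $j$th coordinate also replaced by $\varepsilon$. This point is admissible for the positive sign of $\theta$. Follow the solution as long as it is in the cube, $x_j\le\sqrt\varepsilon$, and the first $j-1$ coordinates have moved by at most $\beta/2$.

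On $\{x_j=0\}$ we have $Z=-J_{j-1}$. The derivative of a quadratic on $[0,1]$ is at most 8 times its maximum absolute value. So by Step 1, each of the first $j-1$ components of $Z$ differs from that of $-J_{j-1}$ by at most

$$\frac{16\,\varepsilon^{3/2}M}{\beta^2}\le\frac{4\sqrt\varepsilon\,\ell}{\beta}\,k_{j-1}\le\frac\beta2\,k_{j-1},$$

provided $\varepsilon_L$ is small enough. Therefore

$$\dot x_i\le-\frac\beta2k_{j-1},\qquad|\dot x_l|\le2k_{j-1}\quad(l<j),\qquad|\dot x_j|\le Mx_j .$$

Within time $2\varepsilon/(\beta k_{j-1})$, the first $j-1$ coordinates move by at most $4\varepsilon/\beta<\beta/2$. In the same time $\log(x_j/\varepsilon)\le2\varepsilon M/(\beta k_{j-1})<\ell/2$, so that $x_j<\sqrt\varepsilon$. Hence $x_i$ crosses zero, contradicting Lemma 2.

We conclude that $k_{j-1}\le4\varepsilon(2k_j+k_{j-1})/(\beta\ell)$. For small $\varepsilon$ this gives the claim with $C_L=16/\beta$. ■

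**Proof of Theorem 2 (ii).** Lemma 4 gives $k\le2(C_L\varepsilon/\ell)^{L-1}$. Now apply (5). ■

**Remark 3** *Tasks with rarely reached decisions serve only to force $k$ to be small. The loss in (5) is then incurred in a task where nature is deterministic and the two strategies present pay 0 and 1 for sure. A rule that is undominated in two-armed bandits has $k=1$. This includes the preferred rule of Cressman and Schlag, CPIR With Maximal Switch. By (9), a local rule of this kind has $G(F,\varepsilon)=\infty$ whenever $\varepsilon<\frac12$ and $44L\varepsilon^{L-1}<1$.*

### 4.5 Rules that Are Not Local

A rule that is not local can use a plan at an unreached decision as memory. For instance, it can make the holders of one plan more reluctant to switch than the holders of another. At depth 2 this does not improve the order of the loss.

**Theorem 3** *There are absolute constants $c,\varepsilon_0>0$ such that every play-wise imitating rule on a tree of depth at least 2 satisfies $G(F,\varepsilon)\ge c\,\varepsilon^{-1}\log^2(1/\varepsilon)$ for all $\varepsilon\le\varepsilon_0$.*

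The proof is in the Appendix. Theorems 1 to 3, together with (5), give the following.

**Corollary 1** *Fix a tree of depth $L$. As $\varepsilon\to0$, the infimum of $G(F,\varepsilon)$ over local play-wise imitating rules is*

$$\Theta\big(\varepsilon^{1-L}\log^L(1/\varepsilon)\big).$$

*If $L\le2$, the same is true of the infimum over all play-wise imitating rules.*

## 5 Conclusion

The inefficiency found by Cressman and Schlag can be removed without more memory or more observations, provided a lower bound on the initial frequency of a best strategy is known. Among local play-wise imitating rules, each additional stage of depth multiplies the cost of doing so by a factor of order $\log(1/\varepsilon)/\varepsilon$.

The lower bounds concern one observation per round and rules that adopt only observed actions. We have not determined the optimal loss of rules that are not local when $L\ge3$. It lies between the bounds of Theorems 3 and 1.

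Several ideas used here come from other settings. Step sizes that depend on the level appear in the hierarchical learning automata of Thathachar and Ramakrishnan (1981), and learning on separate time scales is analyzed by Borkar (1997). Klein et al. (2023) obtain better policy gradient bounds by training later decisions first. The logarithmic potential in Theorem 1 is standard for multiplicative updates, and the decomposition into $e_h$ and $f_h$ is a form of the performance difference identity of Kakade and Langford (2002). Lemma 1 is analogous to quasi-linkage equilibrium in population genetics (Nagylaki, 1993), with pasting in the role of recombination.

Among results on the speed of learning, Li et al. (2021) prove that softmax policy gradient can take exponential time. That is a bound for one algorithm, whereas ours holds for a class of rules and is matched in every tree. Russo (2026) shows that imitating successful plays is a conservative policy improvement step. There the whole policy is refitted, so partial pasting into individual strategies does not arise. We know of no earlier bounds on cumulative loss for imitation from observed play in trees of depth two or more.

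## A Proofs

**Proof of Lemma 1.**

*Step 1: individuals learn about decisions they did not face.* Let $j<m$, and let all means equal $\frac12$. Consider an individual whose first $j$ actions are $(1,\dots,1,0)$, whose own play has level 1, and who samples $N_j$. Let $\gamma_j$ be the probability that she switches to $s_j=1$. We claim that $\gamma_j>0$.

If $\gamma_j=0$, this switch has probability zero for all four pairs of payoffs in $\{0,1\}$. For $j=1$ that contradicts $k>0$. For $j\ge2$, truncate at $j$ and take $\delta_1=\delta$ and $\delta_2=\dots=\delta_{j-1}=1$. Let $\mu_{N_j}=1$, with all other means equal to $\frac12$. Start with $x_1=\dots=x_{j-1}=1$ and $x_j=\varepsilon$. A switch to $s_j=1$ now requires both plays to go beyond level 1, so $x_j$ rises by at most $\delta^2$ per round. The loss per round is $\delta(1-x_j)/2$. The total loss is therefore unbounded as $\delta\to0$, contradicting $G<\infty$.

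*Step 2: the task.* It suffices to bound the integral over $[0,T]$ for each $T$. By continuous dependence we may assume that $x(0)$ lies in the open cube. By (P1) the solution stays there, so its coordinates exceed some $2\zeta>0$ on $[0,T]$.

For small $\delta>0$, truncate at $m$ and set

$$\delta_j=\delta^{2^{m-1-j}}\quad(j<m),\qquad\rho=\rho_m .$$

Then $\delta_1\le\dots\le\delta_{m-1}=\delta$ and

$$\rho_{j+1}\delta_j=\delta\rho\qquad(j<m).\tag{10}$$

In particular, $\rho_2^2=\delta\rho$. Constants implied by $O(\cdot)$ in this proof do not depend on $\delta$ or on the round.

Let $w_\omega$ be the product of the chance probabilities on $\omega$. For a play of level $j$ it is $\rho_j(1+O(\delta))$, and at level $m$ it equals $\rho$. Set

$$\mu_\omega=\tfrac12+\rho\,\theta_\omega/w_\omega .$$

These means lie in $[0,1]$ for small $\delta$, and strategy $s$ earns exactly $\frac12+\rho u^\theta(s)$.

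Let $s^*$ be a vertex that makes $x(0)$ admissible. To define $p^0$, draw a single uniform variable $U$ on $[0,1]$, and set $s_i=s_i^*$ if and only if $U\le1-|x_i(0)-s_i^*|$. This state has frequencies $x(0)$, and $p^0(s^*)\ge\varepsilon$. Its total loss is thus at most $G$.

In Steps 3 and 4 we consider the rounds $t\le T/\rho$ before any $x_i^t$ with $i\le m$ falls below $\zeta$.

*Step 3: the coordinates become independent.* For $j<m$, put

$$d_j=\sum_\tau\big|\Pr(s_j=1,\ s_{>j}=\tau)-x_j\Pr(s_{>j}=\tau)\big|,$$

where probabilities refer to the current state $p$ and $s_{>j}=(s_{j+1},\dots,s_m)$. Obtain $\tilde p$ from $p$ by making $s_1,\dots,s_{j-1}$ independent of one another and of $(s_j,\dots,s_m)$, keeping their frequencies. Separating one coordinate at a time gives

$$\|p-\tilde p\|_1\le2\sum_{i<j}d_i.\tag{11}$$

To compute the next distribution of $(s_j,s_{>j})$, first replace $\delta_j$ by 0, at a cost $O(\rho_{j+1})$. Now $s_{>j}$ does not change, and $s_j$ changes only if the sampled play has level $j$. Next replace $p$ by $\tilde p$ for both individuals, at a cost $O(\rho_j\sum_{i<j}d_i)$.

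After these replacements, locality implies that $s_j$ moves from 0 to 1 with a probability $\alpha$, and from 1 to 0 with a probability $\alpha'$, neither of which depends on $s_{>j}$. The two moves require different sampled plays, so $\alpha+\alpha'\le1$. Such a step multiplies $d_j$ by $1-\alpha-\alpha'$.

The means of plays of level below $m$ tend to $\frac12$ as $\delta\to0$. So the event of Step 1 alone gives $\alpha\ge\frac12\gamma_j\zeta^{2j-1}\rho_j$ for small $\delta$. Hence, for some $c>0$,

$$d_j(t+1)\le(1-c\rho_j)\,d_j(t)+O\Big(\rho_{j+1}+\rho_j\sum_{i<j}d_i(t)\Big).$$

Let $U_j$ be the sum of $d_j(t)$ over the rounds considered. Summing the last inequality gives

$$U_j=O\Big(\frac1{\rho_j}+\frac{\delta_j}{\rho}+\sum_{i<j}U_i\Big).$$

Both $1/\rho_j$ and $\delta_j$ increase with $j$, so $U_j=O(1/\rho_j+\delta_j/\rho)$ by induction. By (10),

$$\rho_{j+1}U_j=O(\delta).\tag{12}$$

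*Step 4: passing to the limit.* The terms of (6) with $i,j\ge2$ are $O(\rho_2^2)=O(\delta\rho)$. Since $B_j$ depends only on the first $j$ coordinates, (11) gives

$$B_j(p,\mu)=B_j(p_x,\mu)+O\Big(\sum_{i<j}d_i\Big).$$

Expanding in $\mu$ around $\mathbf{\frac12}$ gives

$$\rho_jB_j(p_x,\mu)=\rho_jH_j(x)+\rho\sum_{\omega\text{ of level }j}\theta_\omega K_\omega(x)+O(\delta\rho).$$

Indeed, the mean of a play of level $l<j$ contributes $O(\rho_j\rho/\rho_l)=O(\delta\rho)$. For $j\ge2$, $B_j$ is affine in the pair of means of level $j$. For $j=1$, the remainder is $O(\rho^2)=O(\delta\rho)$.

As $H_j=0$ for $j<m$, we obtain

$$x^{t+1}-x^t=\rho\,(H_m+X^\theta)(x^t)+O\Big(\delta\rho+\sum_{j<m}\rho_{j+1}d_j(t)\Big).$$

By (12), the error terms sum to $O(\delta)$. This is thus an Euler scheme for (8) with step $\rho$, and Gronwall's inequality gives $x^t-x(\rho t)=O(\delta)$. The estimate extends to the round after the last one considered. So for small $\delta$ no coordinate falls below $\zeta$, and all rounds $t\le T/\rho$ are covered.

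By (11) with $j=m$, the loss in round $t$ is $\rho\,(u^*-u^\theta(x^t))+O(\rho\sum_jd_j(t))$. These errors also sum to $O(\delta)$, by (12). Letting $\delta\to0$ yields $\int_0^T(u^*-u^\theta)\,dt\le G$. ■

**Proof of Theorem 3.** Assume that $G<\infty$ and that $\varepsilon<\frac14$ is small. Truncate the embedded centipede at 2.

*Step 1: a conserved quantity.* With $\delta_1=0$ and $s_2$ fixed at $\tau\in\{0,1\}$, the argument for (4) and (5) gives a rate $k^{(\tau)}>0$ with $G\ge\ell/k^{(\tau)}$. It also shows that, at means $\frac12$, an individual with $s_2=\tau$ who samples the other play of level 1 switches with the same probability $c_\tau$ in either direction. As $k^{(\tau)}>0$, we have $c_\tau>0$.

The two actions at $h_2$ have symmetric roles after truncation, so we may label them such that $\kappa=c_0/c_1\le1$. Put

$$\hat x_1=p(1,0)+\kappa\,p(1,1),\qquad d=p(1,1)-x_1x_2 .$$

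If $\delta_1=0$ and all means equal $\frac12$, one round changes $p(1,0)$ by $c_0d$ and $p(1,1)$ by $-c_1d$. So it leaves $\hat x_1$ and $x_2$ unchanged in every state. It multiplies $d$ by $1-c_0x_2-c_1(1-x_2)\in[0,1-c_0]$.

*Step 2: the slow dynamic.* In the state $p_x$ we have $\hat x_1=x_1(1-x_2+\kappa x_2)$. Thus $(\hat x_1,x_2)$ are smooth coordinates on the unit square, and they map it onto a convex quadrilateral.

Define $B_j$, $H_2$ and $K_\omega$ as in Section 4.2, with $\Delta$ now the expected change of $(s_1\kappa^{s_2},s_2)$. Then $H_2$ and the $K_\omega$ are velocities of $(\hat x_1,x_2)$, tangent to the sides of the quadrilateral. They are polynomials in $(x_1,x_2)$ of degree at most two in each variable, with coefficients bounded by an absolute constant. Each $K_\omega$ is divisible by $r_\omega$, and $H_2$ vanishes where $x_1=0$.

Take the task from Step 2 of the preceding proof, where now $m=2$ and $\rho=\delta_1=\delta$. By Step 1, $|d(t+1)|\le(1-c_0)|d(t)|+O(\delta)$, so $\sum_{t\le T/\delta}|d(t)|=O(1)$. Also, $B_1(p,\mathbf{\frac12})=0$ for every $p$, and $p$ is within $O(|d|)$ of the state $p_x$ with the same $(\hat x_1,x_2)$. Hence one round changes $(\hat x_1,x_2)$ by

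$$\delta\,(H_2+X^\theta)+O(\delta^2+\delta|d|).$$

Passing to the limit as before proves Lemma 1 in these coordinates, and with it Lemma 2. A point is now admissible if it equals $(\hat x_1,x_2)$ for some state that gives mass at least $\varepsilon$ to a maximizer of $u^\theta$.

The proof of Lemma 3 also applies, with rays drawn in the quadrilateral. On a minimal face where $H_2$ does not vanish, it again has a constant direction. The starting point can be any state $p_x$ on that face with free frequencies near $\frac12$, since this gives each vertex of the face mass above $\varepsilon$. Hence $H_2=0$, and Lemma 2 holds for all $\theta$.

*Step 3: bounding the rate.* From here on all constants are absolute. For $\theta=\pm(2\cdot\mathbf 1_{N_2}-\mathbf 1_{N_1})$, write $X^\theta=\pm x_1Z$. The field $Z(x_1,x_2)$ is polynomial with bounded coefficients, and

$$Z(x_1,0)=\big(-k^{(0)}(1-x_1),\,0\big).$$

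In particular, $|Z_2|\le Cx_2$. For $x_2\le\frac78$ we have $\hat x_1\le x_1\le8\hat x_1$.

Let $\psi=Z_1(0,\cdot)$, a polynomial of degree at most two. Suppose that $\|\psi\|\ge A\varepsilon$ for a large constant $A$. As in $(*)$, there is $a\in\{\frac14,\frac12,\frac34\}$ such that $\psi$ has constant sign and $|\psi|\ge\beta A\varepsilon$ within distance $\beta$ of $a$. The state $p_x$ with $x=(4\varepsilon,a)$ is admissible for both signs of $\theta$. For one sign, $\hat x_1$ falls at a rate of at least $\beta A\varepsilon-O(\varepsilon)\ge\beta A\varepsilon/2$. It crosses zero within time $8/(\beta A)$, during which $x_2$ moves by less than $\beta$. This contradicts Lemma 2. Hence $\|\psi\|=O(\varepsilon)$, and so

$$Z_1(x_1,x_2)=-k^{(0)}(1-x_1)+O\big(x_2(\varepsilon+x_1)\big).$$

Finally, take the positive sign of $\theta$ and the state with mass $\varepsilon$ on $(1,1)$ and $1-\varepsilon$ on $(0,0)$. It gives the admissible point $(\hat x_1,x_2)=(\kappa\varepsilon,\varepsilon)$. Suppose that $k^{(0)}\ge A'\varepsilon/\ell$, where $A'>4C$ is a constant. While $\hat x_1\le\varepsilon$ and $x_2\le\sqrt\varepsilon$, we have

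$$Z_1=-k^{(0)}(1-x_1)+O(\varepsilon^{3/2})\le-k^{(0)}/2 .$$

So $\hat x_1$ crosses zero within time $2\ell/A'$, during which $\log(x_2/\varepsilon)\le2C\ell/A'<\ell/2$. This contradicts Lemma 2. Therefore $k^{(0)}<A'\varepsilon/\ell$, and

$$G\ge\frac{\ell}{k^{(0)}}\ge\frac{\ell^2}{A'\varepsilon}.\qquad■$$
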